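# Offline Change Detection under Blind Contamination: Short Lists below the Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask whether an adversary who does not know where a change occurs can still hide it. As in Bhatt, Fang and Li (2022), the inliers may be dependent, with conditional second moment at most $\mathcal M$, and every long window contains at most a fraction $\eta$ of outliers. An adversary who knows the location can erase a jump of size $\theta\lesssim\sqrt{\mathcal M\eta}$. We show that a blind adversary cannot. A linear-time algorithm returns a list of short intervals that contains a randomly located change with probability $1-\delta$. The list has size $\exp O(\eta\mathcal M/\theta^2+\log(1/\delta))$, whatever the sample size $n$, and the order of this exponent is optimal. Information about the location survives down to $\theta\asymp\sqrt{\mathcal M\eta}/(\log n)^{3/4}$, and no further.

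## 1 Introduction

The problem of locating a change in the mean of a series goes back to Page (1954). When a fraction $\eta$ of the samples is corrupted and the inliers have only two moments, the accepted limit is a jump of order $\sqrt\eta$. Smaller jumps cannot be localized consistently (Li and Yu, 2021). The attack behind this limit is simple: insert outliers that imitate the post-change data, and stop when the change occurs.

This attack needs the time of the change. Bhatt, Fang and Li (2022) call their contamination oblivious, and they exclude an adversary who studies the data in order to conceal the change points. Their analysis does not use this restriction, and their threshold is still of order $\sqrt{\mathcal M\eta}$. We ask what the restriction is worth. As an example, take a sensor whose tampering was scheduled before the monitored event. The schedule may contain any number of fake changes, including ones much larger than the true change. Can the true change still be found?

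It cannot be singled out, because a fake change can have the same law as a real one. One might expect the ambiguity to grow with the length of the record, since a longer record has room for more fakes. We show that it stays bounded.

### 1.1 Main Results

Let $\theta$ be a lower bound on the jump, and put
$$\Gamma:=\eta\mathcal M/\theta^2 .$$
Existing guarantees need $\Gamma$ below a small constant. We allow it to be large. Divide time into $N$ cells of length $w\gtrsim\mathcal M\theta^{-2}\log n$.

1. We give an $O(n)$-time algorithm, `List-Cat`, for multiple change points. Against this algorithm, any contamination can shield at most a fraction $\delta$ of the time axis (Theorem 2). For $K$ uniformly placed changes, a list of $e^{O(\Gamma)}(K/\delta)^{O(1)}$ cells contains all of them with probability $1-\delta$.

2. For one uniformly placed change, the smallest possible list size satisfies
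$$\log L^*(\delta)\asymp\min\{\Gamma+\log(1/\delta),\ \log N\}$$
once $\Gamma$ exceeds a constant (Theorem 4). Against an adversary who knows the location, about $(1-\delta)N$ cells are needed as soon as $\Gamma\ge2$.

3. The change can be confined to a vanishing fraction of the record, with probability tending to one, if and only if $\Gamma=o((\log N)^{3/2})$ (Theorem 5).

### 1.2 Related Literature

Li and Yu (2021) identify the boundary $\sigma\sqrt\eta$ for independent inliers of variance $\sigma^2$ under time-varying Huber contamination. Tang et al. (2026) find the same barrier online. Both allow the contamination to depend on the change location. Hore and Ramdas (2026) and Yu et al. (2026) build confidence sets for a change under exchangeability within segments, which time-varying contamination destroys. Lists are standard in robust estimation when outliers form a majority (Charikar et al., 2017). Here they arise at arbitrarily small $\eta$.

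Mathematically, the closest work concerns differentially private continual counting, where a step is also hidden by noise that does not depend on it. Our lower bounds use the tree noise of Dwork et al. (2010) and Chan et al. (2011). Bairaktari, Dahl and Larsen (2026) prove that approximate privacy needs maximum error of order $\log^{3/2}n$, by tracking the extremes of the noise over subtrees. Harrison and Leeman (2026) extend this with a score on a four-ary tree. Our results relate to these as follows.

- The use of block extremes is due to Bairaktari et al. Theorem 5 carries the phenomenon found in these two papers over to contamination, and its upper bound uses their ideas.
- Theorems 2 and 4 are the main contribution, and we know of no earlier counterpart. Following Ghazi et al. (2023), Bairaktari et al. use a randomized tree decoder, which only has to beat uniform guessing by a factor exponential in the height. We need a success probability that does not decay with the height at all. This calls for a search that skips levels (Lemma 6) and a packing bound for all misleading blocks near the change (Lemma 7).

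## 2 Mean Estimation under Blind Contamination

Write $[n]=\{1,\dots,n\}$ and $\operatorname{osc}f=\max f-\min f$. The letters $c,C$ denote positive absolute constants. The inliers $X_1,\dots,X_n$ are adapted to a filtration $(\mathcal F_t)$ and satisfy:

- **C1.** $\mathbb E[X_t\mid\mathcal F_{t-1}]=\mu_t$, a deterministic number.
- **C2.** $\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le\mathcal M$, with $\mathcal M$ known.

### 2.1 Contamination Model

A *plan* is a set $O\subset[n]$ together with real values $(z_t)_{t\in O}$. We observe $\widetilde X_t=z_t$ for $t\in O$, and $\widetilde X_t=X_t$ otherwise. The plan is *admissible* if
$$|O\cap I|\le\eta|I|\quad\text{for every interval } I\subset[n]\text{ with }|I|\ge k_0 .$$
This is the window constraint of Bhatt et al. The adversary is *blind* if it fixes the plan before the change points and the inliers are drawn. Random plans are covered by conditioning. The law of the inliers may depend on both the plan and the change points, subject to C1 and C2.

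We use the following assumptions.

- **A1.** $0<\eta\le1/2$, $0<\theta\le2\sqrt{\mathcal M}$, and $n=Nw$ with $N=4^J$, $J\ge2$.
- **A2.** $w\ge\max\{k_0,\ 2^{13}\mathcal M\theta^{-2}\log(2n^3)\}$.
- **A3.** $\eta k_0\ge30\log n$.

By C2, no jump exceeds $2\sqrt{\mathcal M}$. The form of $n$ avoids rounding. A3 is needed only for the lower bounds.

**Remark.** Suppose the times enter $O$ independently, each with probability at most $\eta/2$. Under A3, Chernoff's inequality and a union bound give
$$\mathbb P(\text{the plan is not admissible})\le n^2e^{-\eta k_0/6}\le n^{-3}.\tag{1}$$
The model therefore includes time-varying Huber contamination whose rates and outlier laws do not depend on the change points.

### 2.2 Cell Estimates with Influence Functions

Let $\psi$ be Catoni's (2012) bounded influence function. It satisfies $|\psi|\le\log2$ and
$$-\log(1-x+x^2/2)\le\psi(x)\le\log(1+x+x^2/2).$$
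For $0\le i<N$, *cell* $i$ is $\mathcal C_i=\{iw+1,\dots,(i+1)w\}$. With $\alpha=64\mathcal M/\theta$, its soft-truncated mean is
$$y_i=\frac\alpha w\sum_{t\in\mathcal C_i}\psi(\widetilde X_t/\alpha).$$
Let $\rho_i=|O\cap\mathcal C_i|/w\le\eta$. For $|\mu|\le\sqrt{\mathcal M}$, define
$$f^\mu_i=(1-\rho_i)\mu+\frac\alpha w\sum_{t\in O\cap\mathcal C_i}\psi(z_t/\alpha).$$
The sequence $f^\mu$ depends only on $\mu$ and the plan. Since $\sqrt{\mathcal M}\le2\mathcal M/\theta$, for $\nu\ge\mu$ we have
$$\operatorname{osc}f^\mu\le2\eta\alpha+\eta|\mu|\le130\,\Gamma\theta,\qquad f^\nu_i-f^\mu_i\ge\frac{\nu-\mu}2,\qquad\operatorname{osc}(f^\nu-f^\mu)\le\eta(\nu-\mu).\tag{2}$$

**Lemma 1.** *Under A1 and A2, the following event $\mathcal E$ has probability at least $1-n^{-2}$: every cell $i$ on which $\mu_t$ equals a constant $\mu$ satisfies $|y_i-f_i^\mu|\le\theta/64$.*

The cell estimates thus contain a small error, which may depend on the change points, and a distortion of size $O(\Gamma\theta)$, which does not.

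## 3 Offline Change Detection

### 3.1 The Proposed Algorithm

Index the cells modulo $N$, and fix an integer $h\ge0$ with $2^h\le N/8$. A *block* of level $j\in\{0,\dots,h\}$ is a set of cells $I=\{a2^j,\dots,(a+1)2^j-1\}$. Its neighbours at the same level are $I^-$ and $I^+$. We write $3I$, $5I$ and $7I$ for the union of $I$ with one, two and three such blocks on each side. For a sequence $f$, put
$$\partial_If=\min_{I^+}f-\min_{I^-}f .$$
Our scan statistic is $|\partial_Iy|$.

> **Algorithm 1: `List-Cat`**
>
> **Input:** the data, $\mathcal M$, $\theta$, $w$, $h$, and $L\ge1$.
>
> 1. Compute $y_0,\dots,y_{N-1}$.
> 2. Declare a block $I$ an *alarm* if it has level $0$ or if $|\partial_Iy|>\theta/4$.
> 3. Put mass $1$ on every block of level $h$.
> 4. For $j=h,\dots,1$, let each block $A$ of level $j$ divide its mass among the alarms $B\subset3A$ of level less than $j$, in proportion to $|B|^2$.
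>
> **Output:** every cell with mass at least $1/L$, together with its two neighbours.

The total mass is $N/2^h$, so the output has at most $3LN/2^h$ cells. The masses do not depend on $\eta$.

The running time is $O(n)$. One upward pass computes the minima and the total weight of the alarms strictly inside each block, which gives the normalizers in Step 4. One downward pass accumulates the mass offered per unit weight inside each block.

The scans of Niu and Zhang (2012) and Bhatt et al. compare window means at one scale, whereas ours compares window *minima* at all scales. The motivation is that a true change is visible at every scale. As a window shrinks, the minimum of the distortion can only rise, so it can move by a constant multiple of $\theta$ at only $O(\Gamma)$ scales.

### 3.2 The Analysis

Put $W=2^hw$. Call $\tau$ an *isolated change point* if the integer intervals $[\tau-4W,\tau)$ and $[\tau,\tau+4W)$ lie in $[n]$, the mean is constant on each, and the two values differ by at least $\theta$.

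**Theorem 2.** *Assume A1 and A2. Let $0<\delta\le1/2$ and $L\ge\exp\{C(\Gamma+\log(1/\delta))\}$. For every admissible plan there is a set $E$ of at most $\delta N$ cells with the following property. For every inlier law satisfying C1 and C2, with probability at least $1-n^{-2}$, the output of `List-Cat` covers every isolated change point whose cell is not in $E$.*

The set $E$ does not depend on the change points or on the mean levels. A blind adversary therefore has to guess where to put it.

**Corollary 3.** *Assume A1 and A2, and let $1/n\le\delta\le1/4$. Suppose that $K$ change points are drawn independently and uniformly from $[n]$ after the plan is fixed, with jumps of size at least $\theta$. Then a list of at most $\exp\{C(\Gamma+\log(K/\delta))\}$ cells, computable in time $O(n)$, covers all of them with probability at least $1-\delta$.*

To state optimality, consider a single change at a time $\tau$ that is uniform on $[n]$. A *scenario* consists of:

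- an admissible plan;
- two levels with $|\mu^+-\mu^-|\ge\theta$;
- for each $\tau$, an inlier law satisfying C1 and C2, with mean $\mu^-$ for $t<\tau$ and $\mu^+$ for $t\ge\tau$.

Let $\operatorname{err}(L)$ be the infimum, over randomized rules that output at most $L$ cells, of the worst-case probability over scenarios of missing $\tau$. Define
$$L^*(\delta)=\min\{L:\operatorname{err}(L)\le\delta\},\qquad R^*=\min_{0\le L\le N}\{\operatorname{err}(L)+L/N\}.$$
Ignoring the data achieves the value $1$ in the second expression.

**Theorem 4.** *Assume A1–A3, let $\Gamma$ and $N$ exceed an absolute constant, and let $1/n\le\delta\le1/4$. Then*
$$c\min\{\Gamma+\log(1/\delta),\log N\}\le\log L^*(\delta)\le C\min\{\Gamma+\log(1/\delta),\log N\}.$$

**Theorem 5.** *Assume A1–A3, and put $\mathcal I=\min\{\log N,(\log N)^3/\Gamma^2\}$. Then*
$$ce^{-C\mathcal I}\le R^*\le Ce^{-c\mathcal I}.$$
*Moreover, $R^*\to1$ if $N\to\infty$ and $\Gamma/(\log N)^{3/2}\to\infty$.*

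For fixed $\delta$ and $\log N\asymp\log n$, the two theorems give three boundaries.

| Goal | Achievable if and only if |
|---|---|
| A list of bounded size | $\theta\gtrsim\sqrt{\mathcal M\eta}$, with any fixed constant |
| A list of size $n^{o(1)}$ | $\theta\gg\sqrt{\mathcal M\eta}\,(\log n)^{-1/2}$ |
| $R^*\to0$ | $\theta\gg\sqrt{\mathcal M\eta}\,(\log n)^{-3/4}$ |

## 4 Proofs of Main Results

After Lemma 1, the proof of Theorem 2 is deterministic. The lower bounds reduce to a noiseless problem in which a step is added to a bounded random sequence.

### 4.1 Proof of Lemma 1

This is the argument of Lemma 6 in Bhatt et al., applied to the deterministic set $S=\mathcal C_i\setminus O$. The bounds on $\psi$ give
$$\mathbb E\big[e^{\pm\psi(X_t/\alpha)}\mid\mathcal F_{t-1}\big]\le\exp\big(\pm\mu/\alpha+\mathcal M/(2\alpha^2)\big).$$
Condition successively over $t\in S$, and apply Markov's inequality for each sign. With probability at least $1-n^{-3}$,
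$$|y_i-f_i^\mu|\le\frac{\mathcal M}{2\alpha}+\frac{\alpha\log(2n^3)}w\le\frac\theta{64}.$$
A union bound over the cells finishes the proof. ∎

### 4.2 Proof of Theorem 2

Fix a cell $x$, and let $I_j$ be the block of level $j$ that contains it. Call a block $B$ *near* if $x\in3B$, and *far* otherwise. Let $\chi_j=1$ if $I_j$ is not an alarm, and $\chi_j=0$ otherwise. Let $G_j$ be the sum of $(|B|/2^j)^2$ over the far alarms $B\subset5I_j$ of level less than $j$.

**Lemma 6.** *The three near cells receive total mass at least $\pi_h$, where*
$$\pi_j=\prod_{l<j}4^{-\chi_l}\prod_{l=1}^je^{-4G_l}.$$

*Proof.* View Step 4 as a random walk on blocks. We show by induction on $j$ that a walk started at a near block $A$ of level $j$ ends in a near cell with probability at least $\pi_j$. The case $j=0$ is trivial.

For $j\ge1$, let $g\ge1$ be the least integer such that $3A$ contains a near alarm of level $j-g$. It exists because $\{x\}$ is an alarm. Every $I_l$ with $l<j$ is near and lies in $3A$, so $\chi_l=1$ for $j-g<l<j$.

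The near destinations have total weight at least $4^{j-g}$. Since $3A\subset5I_j$, the far destinations have total weight at most $4^jG_j$. The next block is therefore near with probability at least
$$\frac1{1+4^gG_j}\ge\frac{4^{-(g-1)}}{1+4G_j}\ge4^{-(g-1)}e^{-4G_j}.$$
In that case its level $j'$ is at most $j-g$, and $4^{-(g-1)}e^{-4G_j}\pi_{j'}\ge\pi_j$. This completes the induction. Now take $A=I_h$. ∎

For a sequence $f$, call a block $I$ of level at least $1$ *$f$-bad* if $|\partial_If|>\theta/8$. With $d$ denoting cyclic distance, put
$$\Phi_f(x)=\sum_{I\ f\text{-bad}}\Big(1+\frac{d(x,I)}{|I|}\Big)^{-2}.$$
The next bound is in the spirit of the exponential integrability of Marcinkiewicz integrals (see Fefferman and Stein, 1971). Its right side does not depend on the number of levels.

**Lemma 7.** *Every sequence $f$ satisfies*
$$\frac1N\sum_x\exp\big(2^{-18}\Phi_f(x)\big)\le\exp(\operatorname{osc}f/\theta).$$

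*Proof.* Identify cell $i$ with $[i,i+1)$ in the circle $\mathbb R/N\mathbb Z$. For a bad block $I$, let $c_I$ be the midpoint of whichever of $I^-,I^+$ has the larger minimum. Summing over the bad blocks of level $j$, define
$$F_j(s)=\sum_I\Big(1+\frac{d(s,c_I)}{2^j}\Big)^{-2},\qquad T_j(s)=\sum_I\Big(1-\frac{4d(s,c_I)}{2^j}\Big)_+ .$$
The points $c_I$ lie on a grid of spacing $2^j$, and each grid point is used at most twice. Hence $F_j\le7$, $T_j\le2$, and both functions are $10\cdot2^{-j}$-Lipschitz. For $s$ in cell $x$ we have $d(s,c_I)\le d(x,I)+\frac32|I|$, so
$$\Phi_f(x)\le7\sum_jF_j(s).\tag{3}$$

*Step 1: few of the $T_j$ are positive at any point.* Let $m_j(s)$ be the minimum of $f$ over the open arc of radius $2^j$ about $s$. It is non-increasing in $j\in\mathbb Z$.

If $T_j(s)>0$, then $d(s,c_I)<2^{j-2}$ for some bad $I$ of level $j$. The arc of radius $2^{j-2}$ lies inside the neighbour of $I$ with the larger minimum. The arc of radius $2^{j+2}$ contains the other neighbour. Thus $m_{j-2}(s)-m_{j+2}(s)>\theta/8$. These differences are non-negative, and their sum over $j$ is at most $4\operatorname{osc}f$. Since $T_j\le2$,
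$$\sum_jT_j(s)\le64\operatorname{osc}f/\theta.\tag{4}$$

*Step 2: comparing $F_j$ with $T_j$.* For $0\le j\le h$, put
$$\omega_j=\exp\Big\{\frac1{64}\sum_{l=j+1}^h\Big(\frac{F_l}{384}-T_l\Big)\Big\}.$$
Let $r=d(s,s')/2^j$. The uniform and Lipschitz bounds give
$$\Big|\log\frac{\omega_j(s)}{\omega_j(s')}\Big|\le\frac{20}{64}\sum_{k\ge1}\min\{1,r2^{-k}\}\le\frac{\log2}2\big(2+\log_2(1+r)\big).$$
So $\omega_j(s)\le2\sqrt{1+r}\,\omega_j(s')$. For each bad $I$ of level $j$, it follows that
$$\int\omega_j(s)\Big(1+\frac{d(s,c_I)}{2^j}\Big)^{-2}ds\le8\cdot2^j\omega_j(c_I),\qquad\int\omega_j(s)\Big(1-\frac{4d(s,c_I)}{2^j}\Big)_+ds\ge\frac{2^j\omega_j(c_I)}{12}.$$
Summing over $I$ gives $\int\omega_jF_j\le96\int\omega_jT_j$. For $a,t\in[0,1]$ we have $e^{a-t}\le1+2a-t/2$. Therefore
$$\int\omega_{j-1}\le\int\omega_j+\frac1{64}\int\omega_j\Big(\frac{F_j}{192}-\frac{T_j}2\Big)\le\int\omega_j .$$
Hence $\int\omega_0\le\int\omega_h=N$. The lemma follows from (3), (4) and $7\cdot64\cdot384\le2^{18}$. ∎

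*The exceptional set.* Let $\mathcal V$ be the set of multiples of $\theta/(16\eta)$ in $[-\sqrt{\mathcal M},\sqrt{\mathcal M}]$. Then $|\mathcal V|\le1+64\Gamma\le e^{64\Gamma}$. Put $\Lambda=2^{18}(194\Gamma+\log(1/\delta))$ and
$$E=\{x:\Phi_{f^\nu}(x)>\Lambda\text{ for some }\nu\in\mathcal V\}.$$
By (2), Lemma 7 and Markov's inequality, $|E|\le\delta N$.

*Only bad blocks mislead the search.* Work on the event $\mathcal E$. Let an isolated change from $\mu^-$ to $\mu^+$ lie in a cell $x\notin E$. Choose $\nu^\pm\in\mathcal V$ with $\eta|\mu^\pm-\nu^\pm|\le\theta/16$. Any two sequences satisfy $|\partial_If-\partial_If'|\le\operatorname{osc}(f-f')$. So, for either sign, a block $I$ of positive level that is not $f^{\nu^\pm}$-bad has $|\partial_If^{\mu^\pm}|\le3\theta/16$.

By isolation, the cells of $7I_h$ to the left of $x$ have mean $\mu^-$, and those to the right have mean $\mu^+$. For blocks of positive level this has two consequences.

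- If $I_j$ is not $f^{\nu^-}$-bad, then (2) gives $|\partial_{I_j}y|\ge\frac\theta2-\frac{3\theta}{16}-\frac\theta{32}>\frac\theta4$. So $I_j$ is an alarm.
- If $B\subset5I_h$ is far, then $3B$ lies on one side of $x$. If $B$ is bad for neither $f^{\nu^-}$ nor $f^{\nu^+}$, then $|\partial_By|\le\frac{3\theta}{16}+\frac\theta{32}<\frac\theta4$. So $B$ is not an alarm.

The first point gives $\sum_l\chi_l\le\Phi_{f^{\nu^-}}(x)\le\Lambda$.

We now bound $\sum_lG_l$. Blocks of level $0$ contribute at most $\sum_{l\ge1}5\cdot2^l4^{-l}=5$. Every other contributing block $B$ is bad, by the second point. It contributes to $G_l$ only if $1+d(x,B)/|B|\le4\cdot2^l/|B|$. Summing the geometric series in $l$, its total contribution is at most $22(1+d(x,B)/|B|)^{-2}$. Thus $\sum_lG_l\le5+44\Lambda$.

By Lemma 6, one of the cells $x-1,x,x+1$ has mass at least $\frac13e^{-20-180\Lambda}$. This is at least $1/L$ when $C$ is large enough, so $x$ is in the output. ∎

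### 4.3 Proof of Corollary 3

If $N<32K^2/\delta$, list all cells. Otherwise take the largest $h$ with $2^h\le\delta N/(32K^2)$. Some change point fails to be isolated with probability at most $8K^2W/n\le\delta/4$.

Apply Theorem 2 with $\delta/(4K)$ in place of $\delta$. Some change point falls in $E$ with probability at most $\delta/4$, and $n^{-2}\le\delta/4$. The list has at most $3LN/2^h\le192K^2L/\delta$ cells. ∎

### 4.4 Proof of Theorem 4

The upper bound follows from Corollary 3 and $L^*\le N$.

For the lower bound, let $\Gamma\ge2$, $\kappa=\theta^2/\mathcal M=\eta/\Gamma$ and $a=\mathcal M/\theta$. Take $X_t=0$ for $t<\tau$. For $t\ge\tau$, let the $X_t$ be independent, equal to $a$ with probability $\kappa$ and to $0$ otherwise. These have mean $\theta$ and second moment $\mathcal M$.

Given $u:[n]\to[0,\Gamma/2]$, put each $t$ in $O$ independently with probability $1-(1-\kappa)^{u_t}\le\eta/2$, and set $z_t=a$. By (1), this plan is admissible except with probability $n^{-3}$. Given $(u,\tau)$, the observations are independent and take values in $\{0,a\}$, with
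$$\mathbb P(\widetilde X_t=0)=(1-\kappa)^{Y_t},\qquad Y_t=u_t+\mathbf 1\{t\ge\tau\}.\tag{5}$$

An adversary who knows $\tau$ can take $u_t=\mathbf 1\{t<\tau\}$. Then $Y\equiv1$, and every list of size $L$ misses with probability at least $1-L/N-n^{-3}$, as claimed in Section 1.1.

A blind adversary must choose $u$ independently of $\tau$. It must also disguise the sharp edge of the true step, which it can do with sharp decoys. From now on let $\Gamma\ge64$ and $m=\lfloor\Gamma/4\rfloor$.

**Lemma 8.** *Let $H\le N$ be a power of two. Take, independently, a random vector $v\in\mathbb R^H$, an index $i^*$ uniform on $[H]$, and $\ell$ uniform on $\{0,\dots,m\}^H$. Put*
$$v'_i=v_i+\mathbf 1\{i>i^*\},\qquad\ell'_i=\ell_i+\mathbf 1\{i=i^*\}.$$
*Suppose every randomized rule that lists at most $L$ indices from $(v',\ell')$ misses $i^*$ with probability at least $p$. Then*
$$\operatorname{err}(L)\ge p-n^{-3}-\mathbb P\big(v\notin[0,\Gamma/4]^H\big).$$

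*Proof.* Divide $[n]$ into $H$ equal bins, and let $i^*$ be the bin of $\tau$. In bin $i$, draw $\ell_i$ independent uniform decoy times. For $t$ in bin $i$, let $u_t$ be $v_i$ plus the number of that bin's decoys at or before $t$. If $v\in[0,\Gamma/4]^H$, then $0\le u\le\Gamma/2$. Use the empty plan if $v$ is out of range or the sampled plan is not admissible. The resulting plan is independent of $\tau$ and of the inliers.

Add $\tau$ to the multiset of decoys. For $t$ in bin $i$, the value $Y_t$ is $v'_i$ plus the number of that bin's points at or before $t$. Given $(i^*,v',\ell')$, bin $i$ holds $\ell'_i$ independent uniform points, and this law does not involve $i^*$. By (5), the data can therefore be simulated from $(v',\ell')$ alone, except on the event that the plan was replaced. Finally, $L$ cells meet at most $L$ bins. ∎

We will use the following fact twice. Given $i^*$, the law of $\ell'$ is dominated by the law of $\ell$ outside the event $\{\ell_{i^*}=m\}$, which has probability $1/(m+1)$.

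**Lemma 9.** *For an integer $1\le q\le\log_2N$, put*
$$D^2=2^{10}q^3/\Gamma^2,\qquad\beta=\frac m{m+1}e^{-D^2/8},\qquad\varepsilon=n^{-3}+e^{-6q}.$$
*Then, for every $L$,*
$$\operatorname{err}(L)\ge1-\frac1{m+1}-\sqrt{L2^{-q}e^{D^2}}-\varepsilon,\tag{6}$$
$$\operatorname{err}(L)+L2^{-q}\ge1-\sqrt{1-\beta^2}-\varepsilon.\tag{7}$$

*Proof.* Take $H=2^q$. Give each dyadic interval $B\subsetneq[H]$ an independent variable $\xi_B\sim N(0,\sigma^2)$, where $\sigma=\Gamma/(32q)$. Let $v_i=\Gamma/8+\sum_{B\ni i}\xi_B$. Each $v_i$ has variance $q\sigma^2$, so $v$ is out of range with probability at most $2^{q+1}e^{-8q}\le e^{-6q}$.

Let $P_i$ be the law of $(v',\ell')$ given $i^*=i$, and let $P_0$ be the law of $(v,\ell)$. The set $\{i+1,\dots,H\}$ is a disjoint union of at most $q$ dyadic intervals. Adding its indicator amounts to shifting the standard Gaussian vector $\xi/\sigma$ by a vector of squared length at most $q/\sigma^2=D^2$. The likelihood ratio of this shift has second moment at most $e^{D^2}$, and its Hellinger affinity is at least $e^{-D^2/8}$.

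Let $A_i$ be the event that $i$ is listed, so that $\sum_iP_0(A_i)\le L$. Domination and the Cauchy–Schwarz inequality give
$$P_i(A_i)\le\frac1{m+1}+\sqrt{e^{D^2}P_0(A_i)}.$$
The two laws of the counts have affinity $m/(m+1)$, so $P_i$ and $P_0$ have affinity at least $\beta$. Hence
$$P_i(A_i^c)+P_0(A_i)\ge1-\mathrm{TV}(P_i,P_0)\ge1-\sqrt{1-\beta^2}.$$
Average both inequalities over $i$ and apply Lemma 8. ∎

*Dependence on $\Gamma$.* Take $q=\min\{\lfloor\Gamma/64\rfloor,\log_2N\}$, so that $D^2\le q/4$. We have $\delta\le\frac14$ and $\frac1{m+1}+\varepsilon\le\frac14$, so (6) gives $L^*(\delta)\ge\frac14\,2^qe^{-q/4}$. When $\Gamma$ and $N$ exceed a suitable constant, this implies
$$\log L^*(\delta)\ge\max\{1,\ c\min\{\Gamma,\log N\}\}.\tag{8}$$

*Dependence on $\delta$.* Let $1\le L\le N/4$, and let $H$ be the power of two in $[4L,8L)$. Take $v_i=\mathbf 1\{i\le i'\}$, with $i'$ uniform on $[H]$. The event $\{i'=i^*\}$ has probability $1/H$ and is independent of $(i^*,\ell)$. On this event $v'\equiv1$. By domination, the conditional probability of listing $i^*$ is then at most $\frac1{m+1}+\frac LH\le\frac12$. Lemma 8 gives
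$$\operatorname{err}(L)\ge\frac1{16L}-n^{-3}\ge\frac1{32L}.$$
Thus $L^*(\delta)\ge\min\{N/4,\,1/(32\delta)\}$. Together with (8), this proves the theorem. ∎

### 4.5 Proof of Theorem 5

*Lower bound.* Take $q=\log_2N$. If $\Gamma<64q$, then $\mathcal I\ge c\log N$, and the trivial bound $R^*\ge1/N$ suffices.

Otherwise $D^2\le\min\{q/4,C\mathcal I\}$ and $\varepsilon\le2\cdot8^{-q}\le\beta^2/4$. Then (7) gives $R^*\ge\beta^2/4\ge ce^{-C\mathcal I}$. If $q\to\infty$ and $\Gamma/q^{3/2}\to\infty$, then $\beta\to1$ and $\varepsilon\to0$, so $R^*\to1$.

*Upper bound.* Split the cells recursively into quarters, which gives a tree of depth $J$. Denote the quarters of a node $Q$ by $Q_1,\dots,Q_4$, from left to right. Let $\varphi$ be clipping to $[-\lambda,\lambda]$, where $\lambda=\theta\max\{1,2^{13}\Gamma/J\}$. Summing over the $J$ internal nodes that contain a cell $x$, define
$$Z(x)=\sum_{Q\ni x}\big(\mathbf 1\{x\in Q_2\}-\mathbf 1\{x\in Q_4\}\big)\,\varphi\big(\min_{Q_3}y-\min_{Q_1}y\big).$$
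List the cells with $|Z(x)|\ge J\theta/32$. For fixed $y$ and uniform $x$, the summands are martingale differences bounded by $\lambda$. By the Azuma–Hoeffding inequality, the list always has at most $2Ne^{-cJ\theta^2/\lambda^2}$ cells.

Now let $x$ be the cell of $\tau$, and write $f^\pm=f^{\mu^\pm}$. Suppose first that $\mu^+>\mu^-$. For each node, put
$$\Delta_Q=\min_{Q_3}f^--\min_{Q_1}f^-,\qquad\Delta'_Q=\min_{Q_3}f^+-\min_{Q_1}f^-.$$
These numbers do not depend on $\tau$, and $\Delta'_Q\ge\Delta_Q+\theta/2$ by (2). Let
$$g_Q=\mathbf 1\{x\in Q_2\}\varphi(\Delta'_Q)-\mathbf 1\{x\in Q_4\}\varphi(\Delta_Q).$$
On $\mathcal E$, we have $Z(x)\ge\sum_{Q\ni x}g_Q-J\theta/32$.

Let $r_Q=1$ if the minimum of $f^-$ over the quarter containing $x$ exceeds $\min_Qf^-$ by more than $\lambda/2$, and $r_Q=0$ otherwise. Minima only rise along the path to $x$, so
$$\sum_{Q\ni x}r_Q\le260\,\Gamma\theta/\lambda\le J/16 .$$

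Given $x\in Q$, the variable $\zeta_Q=g_Q+\theta r_Q/2$ has mean at least $\theta/8$. There are two cases.

- If $|\Delta_Q|\le\lambda/2$, then $\varphi(\Delta'_Q)-\varphi(\Delta_Q)\ge\theta/2$, so $g_Q$ has mean at least $\theta/8$.
- Otherwise $g_Q$ has non-negative mean, and $r_Q=1$ on at least one of $Q_1$ and $Q_3$.

Also $|\zeta_Q|\le2\lambda$. By the Azuma–Hoeffding inequality, $\sum_{Q\ni x}\zeta_Q\ge3J\theta/32$ except with probability $e^{-cJ\theta^2/\lambda^2}$. When this bound and $\mathcal E$ both hold, $Z(x)\ge J\theta/32$, so $x$ is listed. If $\mu^+<\mu^-$, apply the same argument to $-g_Q$ and $-Z$.

Finally, $J\theta^2/\lambda^2\ge c\mathcal I$ and $n^{-2}\le e^{-\mathcal I}$. Hence $R^*\le Ce^{-c\mathcal I}$. ∎

## 5 Conclusion

In this work, we showed that erasing a change requires knowing where it is. A blind adversary can only surround a small jump with $e^{\Theta(\eta\mathcal M/\theta^2)}$ plausible alternatives, however long the record, even when the inliers are dependent and heavy-tailed.

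The results are statements about rates. The constants in our proofs are large, and we report no experiments. Our reading of obliviousness also excludes outliers computed from the realized inliers, which the guarantees of Bhatt et al. permit at their larger jump sizes. Two questions remain open: the sharp constant in the exponent of $L^*$, and the list size for multivariate data when the direction of the jump is unknown.

## References

- K. Bairaktari, M. E. Dahl and K. G. Larsen (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- S. Bhatt, G. Fang and P. Li (2022). Offline change detection under contamination. arXiv:2206.11214.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- T.-H. H. Chan, E. Shi and D. Song (2011). Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* 14.
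- M. Charikar, J. Steinhardt and G. Valiant (2017). Learning from untrusted data. *STOC*.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum (2010). Differential privacy under continual observation. *STOC*.
- C. Fefferman and E. M. Stein (1971). Some maximal inequalities. *Amer. J. Math.* 93.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and K. Wu (2023). On differentially private counting on trees. *ICALP*.
- C. Harrison and E. Leeman (2026). Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- R. Hore and A. Ramdas (2026). Conformal changepoint localization. arXiv:2602.06267.
- M. Li and Y. Yu (2021). Adversarially robust change point detection. *NeurIPS*; arXiv:2105.10417.
- Y. S. Niu and H. Zhang (2012). The screening and ranking algorithm to detect DNA copy number variations. *Ann. Appl. Stat.* 6.
- E. S. Page (1954). Continuous inspection schemes. *Biometrika* 41.
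- E. Y. N. Tang, Y. Chen, M. Li and Y. Yu (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.
- S. Yu, M. Zhu, P. Popovski, J. Kang and O. Simeone (2026). Conformal changepoint localization and root cause analysis with corrupted observations. arXiv:2607.26481.
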